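\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{Learning Partially Observed Linear Systems \\ From a Single Trajectory Without Stability}
\author{Claude}
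\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For learning a partially observed linear dynamical system from one trajectory, existing finite-sample guarantees exclude eigenvalues outside the closed unit disc. We remove this restriction. A weighted least squares estimator, with both past and future inputs as instruments, recovers the Markov parameters of every linear system at the rate $T^{-1/2}$, up to a logarithm. The inputs need not be Gaussian, and the initial state and disturbances need only be independent of them. In particular, systems with well-conditioned observability and controllability matrices can be learned from polynomially many samples, whether they are stable or not. The error bound involves the gain of an input filter that would return the state to rest, and a lower bound shows that this factor is unavoidable. The main tool is a self-normalized inequality that does not depend on the size of the state.
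\end{abstract}

\section{Introduction}
\label{sec:intro}

Inferring a dynamical system from a record of its inputs and outputs is a basic task in time series analysis, control, and reinforcement learning. The standard model is the linear dynamical system
\begin{equation}
\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad t=0,\dots,T-1.
\end{equation}
The inputs $u_t\in\R^m$ and outputs $y_t\in\R^p$ are observed, while the states $x_t\in\R^n$ and the disturbances $w_t,v_t$ are hidden. As the basis of the state space is arbitrary, the primary targets are the \emph{Markov parameters}
\[
G_0=D,\qquad G_j=CA^{j-1}B\quad (j\ge1),
\]
from which the system matrices can be realized by the method of \citet{ho1966}. We are concerned with the \emph{single trajectory} problem, where the system is driven by white inputs of constant power and cannot be reset; see \citet{tsiamis2023} for a survey.

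The most studied estimator regresses $y_t$ on recent inputs. It succeeds when the spectral radius of $A$ is less than one, so that old inputs are forgotten \citep{oymak2019,sarkar2021}. \citet{simchowitz2019} reached spectral radius one by using older outputs to cancel the contribution of the state. Without further structure, their explicit bounds can be exponential in $n$. \citet{bakshi2023} then obtained polynomial sample complexity whenever the observability and controllability matrices are well conditioned, and showed that such conditioning is needed to recover the system matrices. They too assume that the system is \emph{non-explosive}, meaning that all eigenvalues of $A$ lie in the closed unit disc.

There are two obstacles to dropping this assumption. First, self-normalized martingale bounds \citep{abbasi2011} pay the log-determinant of the Gram matrix of the regressors, which is of order $T$ for an explosive system. Second, least squares itself can fail. If $A=2I$, then solving \eqref{eq:lds} backwards gives
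\begin{equation}
\label{eq:backward}
x_t=2^{t-T}x_T-\sum_{i=0}^{T-1-t}2^{-i-1}(Bu_{t+i}+w_{t+i}).
\end{equation}
In every direction orthogonal to $x_T$, the state is therefore a moving average of \emph{future} inputs and disturbances. A regression on past outputs can find these directions and use them to fit the noise. Even for a fully observed state, least squares is inconsistent when an explosive eigenvalue has geometric multiplicity greater than one \citep{nielsen2008,phillips2013,sarkar2019}.

The existing guarantees for explosive systems all rely on additional access. \citet{faradonbeh2018} and \citet{sarkar2019} observe the state directly, and exclude the multiplicities just described. \citet{phillips2013} treat such multiplicities asymptotically, again for an observed state, by taking future observations as instruments. \citet{chen2021} observe the state and apply inputs of exponentially increasing magnitude. With a hidden state, \citet{zheng2021} allow unstable systems, but require many independent trajectories. To our knowledge, it has remained open whether a partially observed explosive system can be learned from one trajectory of polynomial length.

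The aim of this work is to show that it can. Equation \eqref{eq:backward} indicates a remedy: a residual that has fitted future disturbances is also correlated with future inputs, and these are observed. Accordingly, we penalize the correlation of the residual with the inputs on both sides of the present.

\subsection{Contributions}
Our results are the following.
\begin{enumerate}[label={\bfseries\arabic*.},leftmargin=*]
\item We bound the error of a single least squares computation for \emph{every} system of the form \eqref{eq:lds}, from any initial state, and for arbitrary disturbances independent of the inputs (Theorem~\ref{thm:main}). Sub-Gaussian inputs give an error of order $\sqrt{(m+p)\log T/T}$ for a fixed window length. Four moments suffice for polynomial bounds.

\item We deduce that the polynomial learnability established by \citet{bakshi2023} holds without the assumption that the system is non-explosive (Corollary~\ref{cor:conditioned}).

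\item Without any observability or controllability assumption, we bound the error in terms of the product of the explosive eigenvalues (Corollary~\ref{cor:mahler}). For non-explosive systems with measurement noise only, this gives a polynomial sample complexity that does not depend on the system matrices at all.

\item We prove lower bounds against all estimators (Theorem~\ref{thm:lower}). On one family they match our upper bound to within $\sqrt{\log T}$. On another, they show that ill-conditioned explosive systems can require exponentially many samples.
\end{enumerate}
All proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $s_i(M)$ for the $i$-th largest singular value of $M$, and $M^\dagger$ for its pseudoinverse. Transposition $M^\top$ never includes complex conjugation. For a matrix polynomial $F$, we let $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$. The transfer function of \eqref{eq:lds} is the rational function $G(z)=D+zC(I-zA)^{-1}B$, whose Taylor coefficients at zero are the $G_j$. The relation $a\lesssim b$ means that $a\le cb$ for a universal constant $c$, and $c_0,c_1,\dots$ denote positive universal constants.

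\section{Two-Sided Instrumental Least Squares (TILS)}
\label{sec:tils}

In this section, we derive the estimator and state its guarantee. The following assumption is in force throughout.

\begin{assumption}
\label{ass:inputs}
The inputs $u_0,\dots,u_{T-1}$ are independent, with $\E u_t=0$ and $\E u_tu_t^\top=I$. The input sequence is independent of $(x_0,(w_t)_t,(v_t)_t)$.
\end{assumption}

The disturbances may thus be biased, correlated, heavy-tailed, or chosen in advance by an adversary. The system will enter our bounds through two filters.

\begin{definition}
\label{def:filters}
Let $0\le h<\ell$ be integers. Real matrix polynomials
\[
\Psi(z)=I_p+\sum_{j=h+1}^{\ell}\Psi_jz^j,\qquad \Phi(z)=I_m+\sum_{j=h+1}^{\ell}\Phi_jz^j
\]
are \emph{clearing filters of type $(h,\ell)$} if their coefficients satisfy
\begin{equation}
\label{eq:clear}
\sum_{j=0}^{\ell}\Psi_jCA^{\ell-j}=0,\qquad \sum_{j=0}^{\ell}A^{\ell-j}B\Phi_j=0.
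\end{equation}
\end{definition}

The filter $\Psi$ predicts a free response exactly from outputs that are more than $h$ steps old. Each column of $\Phi$ is an input sequence that applies an impulse, waits for $h$ steps, and then returns the state to the origin. By the Cayley--Hamilton theorem, $A^\ell$ is a linear combination of $I,\dots,A^{n-1}$. Hence every system has clearing filters of type $(h,\ell)$ as soon as $\ell\ge h+n$.

For $t\ge\ell$, expand $y_t,\dots,y_{t-\ell}$ in terms of $x_{t-\ell}$ and apply $\Psi$. The state cancels by \eqref{eq:clear}, leaving
\begin{equation}
\label{eq:arx}
\sum_{i=0}^{\ell}\Psi_iy_{t-i}=\sum_{j=0}^{\ell}\Big(\sum_{i=0}^{j}\Psi_iG_{j-i}\Big)u_{t-j}+e_t,
\qquad
e_t=\sum_{i=0}^{\ell}\Psi_i\Big(v_{t-i}+\sum_{j=1}^{\ell-i}CA^{j-1}w_{t-i-j}\Big).
\end{equation}
For $j\le h$, the coefficient of $u_{t-j}$ is $G_j$. Given an integer $L\ge\ell$, let $\cT=\{L,\dots,T-1-L\}$. For $t\in\cT$, define the stacked vectors of regressors and instruments
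\[
\xi_t=(u_t,\dots,u_{t-\ell},\,y_{t-h-1},\dots,y_{t-\ell}),\qquad \zeta_t=(u_{t-L},\dots,u_{t+L}).
\]
Then \eqref{eq:arx} reads $y_t=\Theta_\star\xi_t+e_t$, where the first $h+1$ blocks of $\Theta_\star$ are $G_0,\dots,G_h$. The errors $e_t$ are independent of all inputs, past and future. This motivates Algorithm~\ref{alg:tils}.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}
\Input{- Trajectory $(u_t,y_t)_{t<T}$ \\ - Integers $0\le h<\ell\le L$ \\ - Weight $k>0$}
Find any minimizer $\hat\Theta$ of
$\displaystyle \Big\|\sum_{t\in\cT}(y_t-\Theta\xi_t)\zeta_t^\top\Big\|_F^2+k\sum_{t\in\cT}\|y_t-\Theta\xi_t\|^2$ \\
Return the first $h+1$ blocks $\hat G_0,\dots,\hat G_h$ of $\hat\Theta$
\caption{Two-Sided Instrumental Least Squares (TILS)}
\label{alg:tils}
\end{algorithm}

The ingredients of this estimator have precedents. Delayed outputs are used to cancel the state as in \citet{simchowitz2019} and \citet{bakshi2023}. Inputs are classical instruments in system identification \citep{soderstrom1983}, and looking forward in time for instruments is the idea of \citet{phillips2013}. Mixing an instrumental criterion with the squared loss is the principle of the $k$-class estimators of \citet{theil1958}.

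\subsection{Theoretical analysis of Algorithm \ref{alg:tils}}

We measure the disturbances by the size of the prediction errors in \eqref{eq:arx},
\[
\nu(\Psi)=\Big\|\frac1T\sum_{t\in\cT}e_te_t^\top\Big\|^{1/2}.
\]
Each $e_t$ involves only $\ell+1$ consecutive disturbances, so this quantity is unaffected by the growth of the state.

\begin{theorem}
\label{thm:main}
Consider any system \eqref{eq:lds} under Assumption~\ref{ass:inputs}. Let $\Psi,\Phi$ be clearing filters of type $(h,\ell)$, let $\delta\in(0,1/2)$, and let $K\ge1$. Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item For all $t$ and $c\in\R^m$, $\E\exp(c^\top u_t)\le\exp(K^2\|c\|^2/2)$, and
\[
L=\ell,\qquad k=\ell\big[(m+p)\log T+\log(1/\delta)\big],\qquad T\ge c_0K^4\ell k,\qquad \Delta=K^3\sqrt{k/T}.
\]
\item For all $t$ and $c\in\R^m$, $\E(c^\top u_t)^4\le K^4\|c\|^4$, and
\[
L=(n+1)(2\ell+1),\qquad k=L^2(m+p)^2/\delta,\qquad T\ge c_0K^4k,\qquad \Delta=\sqrt{nk/T}.
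\]
\end{enumerate}
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:tils} satisfies
\begin{equation}
\label{eq:main}
\max_{0\le j\le h}\|\hat G_j-G_j\|\lesssim\|\Phi\|_\infty\,\nu(\Psi)\,\Delta.
\end{equation}
\end{theorem}

\begin{remark}
The algorithm does not use the filters or the noise level, so \eqref{eq:main} holds for the best filters of the given type. In particular, the input sequences described by $\Phi$ are never applied to the system. In case (ii), any upper bound on $n$ may be used, by padding the state with zeros.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:tils} solves one linear least squares problem, and so takes polynomially many arithmetic operations. We assume exact arithmetic. An explosive output has a number of digits that grows linearly in $t$, and \eqref{eq:lds} models additive, rather than relative, measurement error.
\end{remark}

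The theorem rests on showing that an error in the Markov parameters is always visible in the objective. Let $\Xi$ and $Z$ be the matrices with columns $\xi_t$ and $\zeta_t$, $t\in\cT$. A coefficient vector $\theta=(b_0,\dots,b_\ell,a_{h+1},\dots,a_\ell)$ defines a sequence $r=\Xi^\top\theta$ and a row transfer function $H_\theta$ by
\begin{equation}
\label{eq:rH}
r_t=\sum_{j=0}^{\ell}b_j^\top u_{t-j}+\sum_{j=h+1}^{\ell}a_j^\top y_{t-j},
\qquad
H_\theta(z)=\sum_{j=0}^{\ell}b_j^\top z^j+\sum_{j=h+1}^{\ell}a_j^\top z^jG(z).
\end{equation}

\begin{proposition}
\label{prop:key}
In the setting of Theorem~\ref{thm:main}, let $\omega=K^2$ in case (i), and $\omega=\sqrt n$ in case (ii). With probability at least $1-\delta/2$, simultaneously for all $\theta$,
\begin{equation}
\label{eq:key}
T\max_{0\le j\le h}\|b_j\|\lesssim\omega\,\|\Phi\|_\infty\big(\|Zr\|+\sqrt k\,\|r\|\big).
\end{equation}
\end{proposition}

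Informally, $Zr/T$ estimates the Fourier coefficients of $H_\theta$ on the unit circle, and convolving these with $\Phi$ returns $b_0,\dots,b_h$. Explosive modes contribute coefficients of negative index, which is why future inputs appear. The difficulty is uniformity in $\theta$, since the sequences $r$ range over exponentially many scales. In case (i), we clip the frequency response at a level that only $O(K^4k)$ frequencies exceed. Those frequencies are absorbed by the term $\sqrt k\|r\|$. The clipped responses are covered by counting sign patterns of quadratic polynomials, and this count does not depend on the size of the coefficients.

\section{Polynomial sample complexity}
\label{sec:poly}

To apply Theorem~\ref{thm:main}, it suffices to exhibit clearing filters of small norm. We give two constructions. In both, $\Delta$ is as in Theorem~\ref{thm:main}, and
\[
\sigma_v=\Big\|\frac1T\sum_{t<T}v_tv_t^\top\Big\|^{1/2},\qquad \sigma_w=\Big\|\frac1T\sum_{t<T}w_tw_t^\top\Big\|^{1/2}.
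\]
For disturbances with bounded second moments, Markov's inequality bounds these quantities independently of $T$.

\subsection{Observable and controllable systems}

Let $\cO_s$ be the matrix with block rows $C,CA,\dots,CA^{s-1}$, and let $\cQ_s=[B,AB,\dots,A^{s-1}B]$. The next assumption consists of the normalization and conditioning requirements of \citet{bakshi2023}, without their condition on the eigenvalues.

\begin{assumption}
\label{ass:cond}
We have $\|B\|,\|C\|\ge1$. For some $s\ge1$ and $\kappa\ge1$, the matrices $\cO_s$ and $\cQ_s$ have rank $n$, and $\|\cO_{2s}\|\le\kappa\,s_n(\cO_s)$ and $\|\cQ_{2s}\|\le\kappa\,s_n(\cQ_s)$.
\end{assumption}

\begin{corollary}
\label{cor:conditioned}
Under Assumption~\ref{ass:cond}, take $h=2s$ and $\ell=3s$ in either case of Theorem~\ref{thm:main}. With probability at least $1-\delta$,
\[
\max_{0\le j\le 2s}\|\hat G_j-G_j\|\le\epsilon:=c_1\,s\kappa^6\big(\sigma_v+s^{3/2}\kappa^3\|C\|\sigma_w\big)\Delta.
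\]
On this event, if $\epsilon\le1/(4s\kappa^2)$, then a Ho--Kalman step of order $n$ returns matrices satisfying
\[
\max\big\{\|\hat A-SAS^{-1}\|,\ \|\hat B-SB\|,\ \|\hat C-CS^{-1}\|,\ \|\hat D-D\|\big\}\le4s\kappa^4\epsilon
\]
for some invertible $S$ with $\|S\|\|S^{-1}\|\le2\kappa^2$.
\end{corollary}

Since $n\le sp$, the required length of the trajectory is polynomial in $s$, $m$, $p$, $\kappa$, $K$, $\|C\|$, the noise levels, $1/\delta$, and the inverse accuracy. For example, the system $A=2I$, $B=C=I$ behind \eqref{eq:backward} satisfies Assumption~\ref{ass:cond} with $s=1$ and $\kappa=\sqrt5$.

\subsection{Arbitrary systems}

The Markov parameters remain meaningful when Assumption~\ref{ass:cond} fails. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and define its Mahler measure $\cM(A)=\prod_{i}\max\{1,|\lambda_i|\}$.

\begin{corollary}
\label{cor:mahler}
For any system \eqref{eq:lds} and any $h\ge0$, take $\ell\ge(h+1)\,n\lceil(n+1)\log(n+1)\rceil$ in either case of Theorem~\ref{thm:main}. With probability at least $1-\delta$,
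\[
\max_{0\le j\le h}\|\hat G_j-G_j\|\lesssim\cM(A)^{2(h+1)}\Big(\sigma_v+\ell\max_{0\le j<\ell}\|CA^j\|\,\sigma_w\Big)\Delta.
\]
\end{corollary}

For a non-explosive system, $\cM(A)=1$. If there is also no process noise, the error is $O(\sigma_v\Delta)$ regardless of the norms of the system matrices, the Jordan structure of $A$, and the initial state. With process noise, the bound stays polynomial whenever $\|CA^j\|$ is polynomially bounded for $j<\ell$.

\section{Lower bounds}
\label{sec:lower}

A prediction error such as $\nu(\Psi)$ is expected in any bound of this kind. The factor $\|\Phi\|_\infty$ is less expected, as no attempt is made to control the system. The following result shows that it belongs to the problem.

\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{ass:inputs} hold with $x_0=0$, $w_t=0$, and independent $v_t\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Consider either of the following families, indexed by vectors $\vartheta$ with $\|\vartheta\|\le1$.
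\begin{enumerate}[label=(\roman*)]
\item For $n=m=p\ge5$ and $\rho\ge2$, let $\mu=\rho^2$ and
\[
(A,B,C,D)=(\rho R,\ \rho I,\ I,\ R),\qquad R=\begin{pmatrix}1&\vartheta^\top\\0&-I_{m-1}\end{pmatrix}.
\]
\item For $p=1$, $m\ge2n$, and $\mu\ge2$, let
\[
(A,B,C,D)=(\mu^{1/n}P,\ \mu^{1/n}\mathbf e_1\vartheta^\top,\ \mathbf e_n^\top,\ \vartheta^\top),
\]
where $P$ permutes the standard basis cyclically, $P\mathbf e_i=\mathbf e_{i+1}$ with $\mathbf e_{n+1}=\mathbf e_1$.
\end{enumerate}
For every $T$ and every estimator $\hat G_0$, there is a member of the family for which, with probability at least $1/2$,
\[
\|\hat G_0-G_0\|\ge c_2\min\big\{1,\ \sigma\mu\sqrt{m/T}\big\}.
\]
\end{theorem}

In family (i), $\Psi(z)=\Phi(z)=I-\rho Rz$ are clearing filters of type $(0,1)$, with $\|\Phi\|_\infty\le3\rho$ and $\nu(\Psi)\le3\rho\sigma_v$. Moreover, $\sigma_v\le3\sigma$ with probability at least $1-e^{-T/2}$ when $T\ge m$. For constant $K$ and $\delta$, Theorem~\ref{thm:main}(i) therefore gives an error of order $\sigma\rho^2\sqrt{m\log T/T}$. This matches the lower bound to within $\sqrt{\log T}$ once $T\ge\sigma^2\rho^4m$. In particular, $\|\Phi\|_\infty$ cannot be replaced in \eqref{eq:main} by any smaller power of itself.

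In family (ii), $\cM(A)=\mu$, so a power of the Mahler measure must appear in Corollary~\ref{cor:mahler}. For $\mu=2^n$, all four matrices have norm at most two, yet estimating $D$ to a small constant accuracy requires $T\gtrsim\sigma^24^n$. \citet{tsiamis2021} proved exponential lower bounds for estimating $A$ in weakly excited non-explosive systems. The cause here is different, since by Corollary~\ref{cor:mahler}, $D$ can be learned from polynomially many samples for every non-explosive system under this noise model.

\section{Conclusions}

We have shown that stability is not needed to learn a partially observed linear system from one trajectory. It suffices that a short filter of moderate gain can predict the free response, and that another can return the state to rest. Both exist under the usual conditioning assumptions, and the product of their gains is necessary in the worst case.

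Several questions remain. We have not determined the optimal dependence on $\ell$ and $\kappa$, or whether the factor $\log T$ is needed in Theorem~\ref{thm:main}(i). For $h=0$, our results place the exponent of $\cM(A)$ between one and two. Finally, future inputs are valid instruments only because they are independent of the disturbances, so data collected under feedback would require a different argument.

\appendix
\section{Proofs}
\label{sec:proofs}

In the proofs of the upper bounds, we condition on $x_0$ and the disturbances, and treat them as deterministic. We write $y^0_t$ for the output that \eqref{eq:lds} would produce if all inputs were zero. This sequence is then deterministic as well.

\subsection{Proof of Proposition \ref{prop:key} (Sub-Gaussian Inputs)}

We begin with the algebraic property of $\Phi$ that is used in both cases.

\begin{lemma}
\label{lem:poly}
The rational function $H_\theta\Phi$ is a polynomial of degree at most $2\ell$. For $j\le h$, its coefficient of $z^j$ is $b_j^\top$.
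\end{lemma}
\begin{proof}
For $i>\ell$, the $i$-th Taylor coefficient of $G\Phi$ is $CA^{i-\ell-1}\sum_jA^{\ell-j}B\Phi_j=0$. Hence $G\Phi$ is a polynomial of degree at most $\ell$, and the first claim follows from \eqref{eq:rH}. The second holds because $\Phi(z)-I$ and the second sum defining $H_\theta(z)$ are both $O(z^{h+1})$ at zero.
\end{proof}

Let $\Omega$ be the set of the $T$ solutions of $z^T=\varpi$, where $|\varpi|=1$ is chosen so that $I-zA$ is invertible for every $z\in\Omega$. This excludes only finitely many values of $\varpi$. We have
\begin{equation}
\label{eq:orth}
\sum_{z\in\Omega}z^i=0\qquad\text{for }0<|i|<T.
\end{equation}
Consequently, the transform $\hat f(z)=T^{-1/2}\sum_{t=0}^{T-1}f_tz^t$, $z\in\Omega$, is unitary, with inverse $f_t=T^{-1/2}\sum_{z}z^{-t}\hat f(z)$. Put $U_z=(\hat u(z),1)\in\CC^{m+1}$, so that $\E U_z\overline{U_z}^\top=I$.

By an \emph{array} we mean a family $\alpha=(\alpha_z)_{z\in\Omega}$ of vectors in the unit ball of $\CC^{m+1}$. We write $\|\alpha\|_2^2=\sum_z\|\alpha_z\|^2$, and measure distances between arrays by $\max_z\|\alpha_z-\alpha'_z\|$. For two arrays, define the centered random variable
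\[
\Gamma(\alpha,\alpha')=\sum_{z\in\Omega}\Big[(\alpha_z^\top U_z)\overline{(\alpha_z'^\top U_z)}-\alpha_z^\top\overline{\alpha'_z}\Big].
\]
The next lemma is a Hanson--Wright inequality. Its proof is the usual decoupling argument \citep[Chapter 6]{vershynin2018}, which we include because the coordinates of $u_t$ may be dependent.

\begin{lemma}
\label{lem:hw}
In case (i), for fixed arrays $\alpha,\alpha'$ and $x>0$, we have $|\Gamma(\alpha,\alpha')|\lesssim K^2(\sqrt x\,\|\alpha\|_2+x)$ with probability at least $1-12e^{-x}$.
\end{lemma}
\begin{proof}
Let $u\in\R^{Tm}$ stack the inputs. By independence, $u$ satisfies the same sub-Gaussian bound as each $u_t$. We split $\Gamma$ into three parts, and bound the real and imaginary part of each with probability at least $1-2e^{-x}$.

The terms involving the last coordinate of exactly one factor form a linear function of $u$. By unitarity, its coefficient vector has norm at most $2\|\alpha\|_2$. This part is therefore $O(K\sqrt x\|\alpha\|_2)$.

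Let $g_z,g'_z$ be the first $m$ coordinates of $\alpha_z,\alpha'_z$. What remains is $u^\top Mu-\E u^\top Mu$, where $M$ has blocks $M_{tt'}=T^{-1}\sum_zz^{t'-t}\,\overline{g'_z}g_z^\top$. The matrix $M$ is unitarily similar to the block diagonal matrix with blocks $\overline{g'_z}g_z^\top$. Hence $\|M\|\le1$ and $\|M\|_F\le\|\alpha\|_2$.

The diagonal terms $u_t^\top M_{tt}u_t=T^{-1}\sum_z(g_z^\top u_t)\overline{(g_z'^\top u_t)}$ are independent. By the triangle inequality, each has sub-exponential norm at most a constant times
\[
K^2T^{-1}\sum_z\|\alpha_z\|\le K^2\min\{1,T^{-1/2}\|\alpha\|_2\}.
\]
Bernstein's inequality bounds their centered sum by $O(K^2(\sqrt x\|\alpha\|_2+x))$.

For the off-diagonal terms, replace $M$ by its real or imaginary part, which increases neither norm. Their sum $X$ is the average of $4u_J^\top Nu_{J^c}$ over uniformly random subsets $J$ of the time indices, where $N=M_{J,J^c}$ is a submatrix of $M$. The vectors $u_J$ and $u_{J^c}$ are independent. If $\mathsf g$ is an independent standard Gaussian vector and $|\lambda|\le1/(6K^2)$, then
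\[
\E e^{4\lambda u_J^\top Nu_{J^c}}\le\E e^{8\lambda^2K^2\|N^\top u_J\|^2}=\E e^{4\lambda Ku_J^\top N\mathsf g}\le\E e^{8\lambda^2K^4\|N\mathsf g\|^2}\le e^{16\lambda^2K^4\|\alpha\|_2^2}.
\]
The last step uses $(1-2a)^{-1/2}\le e^{2a}$ for $0\le a\le1/4$. By Jensen's inequality, $\E e^{\lambda X}$ has the same bound, and Chernoff's inequality completes the proof.
\end{proof}

For a vector $\gamma$, let $[\gamma]=\gamma/\max\{1,\|\gamma\|\}$ be its projection onto the unit ball. The following covering bound does not involve the norms of the maps $\gamma_z$, and this is what removes the need for stability.

\begin{lemma}
\label{lem:cover}
Let $T\ge\max\{m,3\}$, and let $\gamma_z:\R^N\to\CC^{m+1}$, $z\in\Omega$, be any real-linear maps. The set of arrays $\{([\gamma_z(\pi)])_z:\pi\in\R^N\}$ has a $(T^{-2}/2)$-net of cardinality $\exp(O(N\log T))$.
\end{lemma}
\begin{proof}
We use the theorem of \citet{warren1968}, in the form given by \citet{goldberg1995}: $N'\ge N$ real polynomials of degree at most $d$ in $N$ variables realize at most $(8edN'/N)^N$ sign vectors in $\{-1,0,1\}^{N'}$. Consider the polynomials in $\pi$
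\[
\|\gamma_z\|^2-1,\qquad f-\tau,\qquad f^2-\tau^2\|\gamma_z\|^2,
\]
where $z\in\Omega$, $f$ ranges over the $2(m+1)$ real coordinates of $\gamma_z$, and $\tau\in T^{-4}\mathbb Z\cap[-1,1]$. There are $T^{O(1)}$ of them, each of degree at most two. They therefore realize $\exp(O(N\log T))$ sign vectors; if there are fewer than $N$ polynomials, this is trivial.

A sign vector determines whether $\|\gamma_z\|\le1$. It also determines the positions of both $f$ and, when $\|\gamma_z\|>1$, of $f/\|\gamma_z\|$ relative to every grid point $\tau$. Two parameters with the same sign vector thus give arrays within distance $\sqrt{2(m+1)}\,T^{-4}\le T^{-2}/2$. Choose one parameter for each sign vector.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key} in case (i)]
For large $c_0$, the condition on $T$ implies $T\ge\max\{3,m,k\}$ and $T>2\ell$.

\emph{Step 1: frequency representation.}
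We separate a periodic response from a transient, as in frequency-domain identification \citep{pintelon1997}. The sequence
\[
\tilde x_t=T^{-1/2}\sum_{z\in\Omega}z^{1-t}(I-zA)^{-1}B\hat u(z)
\]
satisfies $\tilde x_{t+1}=A\tilde x_t+Bu_t$ for $0\le t<T$. By linearity of \eqref{eq:lds},
\[
y_t=T^{-1/2}\sum_{z\in\Omega}z^{-t}G(z)\hat u(z)+y^0_t-CA^t\tilde x_0.
\]
Extend $r$ by zero to $\{0,\dots,T-1\}$, and define $g\in\CC^T$ by
\begin{equation}
\label{eq:freq}
\hat r(z)=H_\theta(z)\hat u(z)+\hat g(z),\qquad z\in\Omega.
\end{equation}
For $t\in\cT$, we then have $g_t=\sum_ja_j^\top y^0_{t-j}-\sum_ja_j^\top CA^{t-j}\tilde x_0$.

We claim that $g$ always lies in a deterministic subspace $\cV\subset\CC^T$ of dimension at most $4\ell p$. The first sum ranges over a deterministic space of dimension at most $\ell p$. For the second, \eqref{eq:clear} shows that windows of length $\ell$ of any sequence $(CA^tx)_{t\ge0}$ evolve under the block companion matrix of $\Psi$, which has size $\ell p$. By the Cayley--Hamilton theorem, every coordinate of such a sequence, and every forward shift of it, solves one fixed monic scalar recurrence of order $\ell p$. The solutions form a space of dimension $\ell p$. Finally, there are $2\ell$ coordinates outside $\cT$. This proves the claim.

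Now regard $\pi=(\theta,g)$, with $g\in\cV$, as a free parameter of real dimension $N\lesssim\ell(m+p)$. The maps $\gamma_z(\pi)=(H_\theta(z)^\top,\hat g(z))$ are deterministic and real-linear, and \eqref{eq:freq} reads $\hat r(z)=\gamma_z^\top U_z$.

For $j\le h$ and a unit vector $c\in\R^m$, define an array $\beta$ and a sequence $\eta$ by
\[
\beta_z=\big(z^j\overline{\Phi(z)}c/\|\Phi\|_\infty,\ 0\big),\qquad \hat\eta(z)=\beta_z^\top U_z.
\]
For $t\in\cT$, we have $\eta_t=\|\Phi\|_\infty^{-1}\sum_{i=0}^{\ell}(\Phi_ic)^\top u_{t-j+i}$. Since $\sum_i\|\Phi_ic\|^2\le\|\Phi\|_\infty^2$ by Parseval's identity, $\eta_t$ is the inner product of $\zeta_t$ with a fixed vector of norm at most one. Therefore
\begin{equation}
\label{eq:inst}
\Big|\sum_z\hat r(z)\overline{\hat\eta(z)}\Big|=\Big|\sum_{t\in\cT}r_t\eta_t\Big|\le\|Zr\|.
\end{equation}
On the other hand, Lemma~\ref{lem:poly} and \eqref{eq:orth} give
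\begin{equation}
\label{eq:mean}
f(z):=\gamma_z^\top\overline{\beta_z}=\frac{z^{-j}H_\theta(z)\Phi(z)c}{\|\Phi\|_\infty},\qquad \sum_zf(z)=\frac{T\,b_j^\top c}{\|\Phi\|_\infty}.
\end{equation}

\emph{Step 2: a uniform deviation bound.}
Let $\cA$ consist of all arrays of the forms $([\gamma_z])_z$, $(\beta_z)_z$, and $(\|[\gamma_z]\|\beta_z)_z$, as $\pi$, $j$ and $c$ vary. Lemma~\ref{lem:cover} and a $(T^{-2}/2)$-net of the unit sphere in $\R^m$ yield a $T^{-2}$-net of $\cA$ of cardinality $e^{O(k)}$.

Apply Lemma~\ref{lem:hw}, with $x$ a large multiple of $k$, to all pairs from this net. Apply it also with $\alpha_z=\alpha'_z$ equal to each of the first $m$ standard basis vectors, which gives $\sum_t\|u_t\|^2\lesssim K^2mT$. Moving both arrays by at most $T^{-2}$ changes $\Gamma$ by at most $2T^{-2}(\sum_t\|u_t\|^2+2T)\lesssim K^2$, and changes $\|\alpha\|_2$ by at most one. Hence there is $c_3\ge1$ such that, with probability at least $1-\delta/2$,
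\[
|\Gamma(\alpha,\alpha')|\le c_3K^2\big(\sqrt k\,\|\alpha\|_2+k\big)\qquad\text{for all }\alpha,\alpha'\in\cA.
\]
We work on this event from now on. With $\Lambda=16c_3^2K^4k$, it implies
\begin{equation}
\label{eq:event}
|\Gamma(\alpha,\alpha')|\le\Lambda/2\qquad\text{for all }\alpha,\alpha'\in\cA\text{ with }\|\alpha\|_2^2\le\Lambda.
\end{equation}
We take $c_0$ large enough that $T>(2\ell+1)\Lambda$.

\emph{Step 3: choice of scale.}
Fix $\theta$, its associated $g$, and $j\le h$ with $b_j\ne0$. Let $c=b_j/\|b_j\|$. Then $z^jf(z)$ is a nonzero polynomial of degree at most $2\ell$. As $|f(z)|\le\|\gamma_z\|$, at least $T-2\ell>\Lambda$ of the vectors $\gamma_z$ are nonzero. Inequality \eqref{eq:key} is homogeneous in $\theta$, and $g$ scales with $\theta$. By continuity, we may therefore rescale $\theta$ so that
\[
\sum_z\|[\gamma_z]\|^2=\sum_z\min\{1,\|\gamma_z\|^2\}=\Lambda.
\]
The set $J=\{z:\|\gamma_z\|>1\}$ then has at most $\Lambda$ elements. Apply \eqref{eq:event} with both arrays equal to $([\gamma_z])_z$, and then with both equal to $(\|[\gamma_z]\|\beta_z)_z$. This gives
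\begin{equation}
\label{eq:two}
\|r\|^2\ge\sum_z\big|[\gamma_z]^\top U_z\big|^2\ge\frac\Lambda2,
\qquad
\sum_{z\in J}|\hat\eta(z)|^2\le\sum_z\|[\gamma_z]\|^2\,|\hat\eta(z)|^2\le\frac{3\Lambda}2.
\end{equation}
Next, let $F=\max_{z\in\Omega}|f(z)|$. Since $f$ has at most $2\ell+1$ consecutive nonzero coefficients, the Cauchy--Schwarz inequality and \eqref{eq:orth} give $F^2\le(2\ell+1)T^{-1}\sum_z|f(z)|^2$. If $F\ge1$, then
\[
\Lambda\ge\sum_z\min\{1,|f(z)|^2\}\ge F^{-2}\sum_z|f(z)|^2\ge\frac T{2\ell+1},
\]
which is a contradiction. Hence $F<1$.

\emph{Step 4: conclusion.}
Since $\gamma_z-[\gamma_z]$ equals $(1-\|\gamma_z\|^{-1})\gamma_z$ on $J$ and vanishes elsewhere,
\[
\sum_z\big(\hat r(z)\overline{\hat\eta(z)}-f(z)\big)=\Gamma([\gamma],\beta)+\sum_{z\in J}\big(1-\|\gamma_z\|^{-1}\big)\big(\hat r(z)\overline{\hat\eta(z)}-f(z)\big).
\]
By \eqref{eq:event}, \eqref{eq:two}, and $F<1$, the modulus of the right side is at most
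\[
\Lambda/2+\sqrt{3\Lambda/2}\,\|r\|+\Lambda\le4\sqrt\Lambda\,\|r\|.
\]
Together with \eqref{eq:inst} and \eqref{eq:mean}, this yields $T\|b_j\|\le\|\Phi\|_\infty(\|Zr\|+4\sqrt\Lambda\|r\|)$, which is \eqref{eq:key}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key} (Inputs With Four Moments)}

\begin{proof}
Here the longer instrument window lets us remove the state with a scalar filter. Let $d=2\ell+1$ and $L_0=nd$. Let $q(z)=\sum_{i=0}^{L_0}q_iz^i$ be $\det(I-z^dA^d)$, rescaled so that $\sum_iq_i^2=1$. It has at most $n+1$ nonzero coefficients, so $\sum_i|q_i|\le\sqrt{n+1}$. By the Cayley--Hamilton theorem, $\sum_iq_iA^{L_0-i}=0$. As in Lemma~\ref{lem:poly}, $qG$ is then a polynomial of degree at most $L_0$, and $qH_\theta$ is a polynomial of degree at most $L$. Let $\psi\in\R^{(L+1)m}$ stack the coefficients of $qH_\theta$.

As $q$ is a polynomial in $z^d$ and $H_\theta\Phi$ has degree less than $d$, the coefficient vectors of $qH_\theta\Phi$ and $H_\theta\Phi$ have the same norm. Lemma~\ref{lem:poly} and Parseval's identity therefore give
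\begin{equation}
\label{eq:psi}
\max_{j\le h}\|b_j\|\le\|\Phi\|_\infty\|\psi\|.
\end{equation}

Let $\cT'=\{L+L_0,\dots,T-1-L\}$. For $t\ge L$, put $V_t=(u_t,\dots,u_{t-L})$, and let $V$ have columns $V_t$, $t\in\cT'$. Define $r'_t=\sum_iq_ir_{t-i}$ for $t\in\cT'$. Since $y_t=y^0_t+\sum_{j\le t}G_ju_{t-j}$, we have
\[
r'=V^\top\psi+g,\qquad g_t=\sum_{i,j}q_i\,a_j^\top y^0_{t-i-j}.
\]
The vector $g$ lies in a deterministic subspace of dimension at most $\ell p$. Let $\Pi$ be the orthogonal projection onto this subspace, and let $\mathcal B=\{L,\dots,T-1\}\setminus\cT'$, which has at most $2L$ elements. Each entry of $VV^\top-|\cT'|I$ is a sum of uncorrelated centered variables of variance at most $K^4$, and each row of $V$ has identity covariance. Hence
\[
\E\big\|VV^\top-|\cT'|I\big\|_F^2\le4K^4L^2m^2T,\qquad \E\|V\Pi\|_F^2\le2L^2mp,\qquad \E\sum_{t\in\mathcal B}\|V_t\|^2\le4L^2m.
\]
For large $c_0$, we have $|\cT'|\ge3T/4$. Markov's inequality then shows that, with probability at least $1-\delta/2$,
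\[
VV^\top\succeq\tfrac T2I,\qquad \|V\Pi\|^2\le k',\qquad \sum_{t\in\mathcal B}\|V_t\|^2\le k',\qquad\text{where }k'=24k\le T/4.
\]
On this event, $\|g\|=\|\Pi(r'-V^\top\psi)\|\le\|r'\|+\sqrt{k'}\|\psi\|$. Since $VV^\top\psi=Vr'-V\Pi g$, it follows that
\[
\tfrac T2\|\psi\|\le\|Vr'\|+\sqrt{k'}\|r'\|+k'\|\psi\|,
\qquad\text{and so}\qquad
\tfrac T4\|\psi\|\le\|Vr'\|+\sqrt{k'}\|r'\|.
\]

It remains to return from $r'$ to $r$. Clearly $\|r'\|\le\sqrt{n+1}\|r\|$. For $0\le i\le L_0$, the vector $\sum_{t\in\cT+i}r_{t-i}V_t$ consists of distinct entries of $Zr$. It differs from $\sum_{t\in\cT'}r_{t-i}V_t$ only by terms indexed in $\mathcal B$, whose sum has norm at most $\sqrt{k'}\|r\|$. Summing against $q_i$ gives $\|Vr'\|\le\sqrt{n+1}(\|Zr\|+\sqrt{k'}\|r\|)$. With \eqref{eq:psi}, this proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Error Bound)}

\begin{proof}
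Let $E$ be the deterministic matrix with columns $e_t$, $t\in\cT$, so that $\|E\|=\sqrt T\,\nu(\Psi)$. We first show that, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:noise}
\|ZE^\top\|\lesssim\omega'\sqrt k\,\|E\|,
\end{equation}
where $\omega'=K$ in case (i) and $\omega'=1$ in case (ii).

The matrix $ZE^\top$ consists of the $2L+1$ blocks $\sum_{t\in\cT}u_{t+i}e_t^\top$, $|i|\le L$. In case (i), for unit vectors $c$ and $a$, the sum $\sum_t(c^\top u_{t+i})(a^\top e_t)$ is sub-Gaussian with parameter $K\|E\|$. Take a union bound over $i$ and over $1/4$-nets of the two spheres, of sizes at most $9^m$ and $9^p$. Every block then has squared norm $O(K^2\|E\|^2(m+p+\log(\ell/\delta)))$, and summing over the blocks gives \eqref{eq:noise}. In case (ii), $\E\|ZE^\top\|_F^2=(2L+1)m\|E\|_F^2\le3Lmp\|E\|^2$, and Markov's inequality gives \eqref{eq:noise}.

Suppose now that both \eqref{eq:key} and \eqref{eq:noise} hold. Equip $\R^{\cT}$ with the Hilbert norm $\|r\|_*^2=\|Zr\|^2+k\|r\|^2$. The objective of Algorithm~\ref{alg:tils} is the sum of the squared $*$-norms of the $p$ residual sequences. For a unit vector $a\in\R^p$, let $\theta=(\hat\Theta-\Theta_\star)^\top a$. By the normal equations, $r=\Xi^\top\theta$ is the $*$-orthogonal projection of $E^\top a$ onto the range of $\Xi^\top$. Therefore
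\[
\|r\|_*\le\|E^\top a\|_*\lesssim\omega'\sqrt{kT}\,\nu(\Psi).
\]
For this $\theta$ and $j\le h$, we have $b_j=(\hat G_j-G_j)^\top a$. Proposition~\ref{prop:key} gives
\[
\|(\hat G_j-G_j)^\top a\|\lesssim\omega\omega'\,\|\Phi\|_\infty\,\nu(\Psi)\sqrt{k/T}.
\]
In both cases $\omega\omega'\sqrt{k/T}=\Delta$, and $a$ was arbitrary.
\end{proof}

\subsection{Proof of Corollary \ref{cor:conditioned} (Observable and Controllable Systems)}

\begin{proof}
The matrix $M=\cO_sA^s\cO_s^\dagger$ has norm at most $\kappa$, and satisfies $M\cO_s=\cO_sA^s$. The first block row of $M^3\cO_s=\cO_sA^{3s}$ reads $CA^{3s}=\sum_{i<s}F_iCA^i$, with $\|[F_0,\dots,F_{s-1}]\|\le\kappa^3$. Setting $\Psi_{3s-i}=-F_i$ gives a filter of type $(2s,3s)$ such that
\[
\sum_j\|\Psi_j^\top a\|\le1+\sqrt s\kappa^3\le2\sqrt s\kappa^3\qquad\text{for all unit vectors }a.
\]
The transposed construction gives $\Phi$ with $\|\Phi\|_\infty\le2\sqrt s\kappa^3$. By \eqref{eq:arx} and the triangle inequality,
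\[
\nu(\Psi)\le2\sqrt s\kappa^3\Big(\sigma_v+3s\max_{j<3s}\|CA^j\|\,\sigma_w\Big).
\]
To bound the maximum, note that $\|A^s\|=\|\cO_s^\dagger\cO_sA^s\|\le\kappa$. Applying $\cO_s$ to a unit eigenvector of $A$ shows that $s_n(\cO_s)\le\sqrt s\kappa\|C\|$. Hence $\max_{j<3s}\|CA^j\|\le\kappa\|\cO_{2s}\|\le\sqrt s\kappa^3\|C\|$. Theorem~\ref{thm:main} now gives the first claim.

The second claim is a standard perturbation argument; compare \citet{oymak2019}. The block Hankel matrices $\cH=\cO_s\cQ_s$ and $\cH_+=\cO_sA\cQ_s$ have blocks among $G_1,\dots,G_{2s}$. Their plug-in estimates $\hat\cH$ and $\hat\cH_+$ thus have error at most $s\epsilon$. Let $\chi=s_n(\cO_s)s_n(\cQ_s)$. Assumption~\ref{ass:cond} gives
\[
s_n(\cH)\ge\chi\ge\kappa^{-2}\ge4s\epsilon,\qquad \|\cH\|,\|\cH_+\|\le\kappa^2\chi.
\]
Let the columns of $W$ be $n$ leading left singular vectors of $\hat\cH$, and set $\hat\cQ=W^\top\hat\cH$. Define $\hat A=W^\top\hat\cH_+\hat\cQ^\dagger$ and $\hat D=\hat G_0$. Let $\hat B$ be the first block column of $\hat\cQ$, and let $\hat C$ be the first block row of $\hat\cH\hat\cQ^\dagger$.

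Put $S=W^\top\cO_s$. Then $s_n(\hat\cQ)\ge3\chi/4$ and $\|\hat\cQ-S\cQ_s\|\le s\epsilon$. This gives $\|\hat B-SB\|\le s\epsilon$ and $s_n(S\cQ_s)\ge\chi/2$. In particular, $S$ is invertible, and $\|S\|\|S^{-1}\|\le2\|\cO_s\|\|\cQ_s\|/\chi\le2\kappa^2$. The matrix $A'=SAS^{-1}$ satisfies $A'S\cQ_s=W^\top\cH_+$, so $\|A'\|\le2\kappa^2$. Since $\hat\cQ\hat\cQ^\dagger=I$,
\[
\|\hat A-A'\|=\big\|\big(W^\top(\hat\cH_+-\cH_+)-A'(\hat\cQ-S\cQ_s)\big)\hat\cQ^\dagger\big\|\le(1+2\kappa^2)\frac{4s\epsilon}{3\chi}\le4s\kappa^4\epsilon.
\]
The same computation applies to $\hat C$, because $(CS^{-1})S\cQ_s$ is the first block row of $\cH$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:mahler} (Arbitrary Systems)}

\begin{proof}
Let $\varrho=n/(n+1)$ and $J=\lceil(n+1)\log(n+1)\rceil$, so that $\varrho^{-n}\le e$ and $(1+\varrho^J)^n\le e$. Put $\mu_i=\lambda_i^{h+1}$ and $\mu_i'=\mu_i/\max\{1,|\mu_i|\}^2$, and define
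\[
q(z)=\prod_{i=1}^{n}\Big[(1-\mu_iz^{h+1})\sum_{j=0}^{J-1}(\varrho\mu_i'z^{h+1})^j\Big].
\]
This is a polynomial in $z^{h+1}$ of degree at most $\ell$, with $q(0)=1$. It is real, since the eigenvalues come in conjugate pairs. Moreover, $x^\ell q(1/x)$ is divisible by the characteristic polynomial of $A$. Hence $\Psi=qI_p$ and $\Phi=qI_m$ are clearing filters of type $(h,\ell)$.

For $|x|=1$, we have $|1-\mu_ix|=\max\{1,|\mu_i|\}\,|1-\mu_i'x|$. We also have $|1-\mu'_ix|\le\varrho^{-1}|1-\varrho\mu'_ix|$, because $|\mu_i'|\le1$. Summing the geometric series, the $i$-th factor of $q$ is at most $\varrho^{-1}(1+\varrho^J)\max\{1,|\mu_i|\}$ in modulus on the unit circle. Thus $\|q\|_\infty\le e^2\cM(A)^{h+1}$.

For these filters, $e_t=\sum_iq_iv_{t-i}+\sum_{j=1}^{\ell}N_jw_{t-j}$, where $N_j=\sum_{i<j}q_iCA^{j-1-i}$. Convolution with $q$ has norm at most $\|q\|_\infty$ on square-summable sequences. For a unit vector $a$, this gives
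\[
\sum_{j=1}^{\ell}\|N_j^\top a\|\le\sqrt\ell\,\|q\|_\infty\Big(\sum_{j<\ell}\|CA^j\|^2\Big)^{1/2}\le\ell\,\|q\|_\infty\max_{j<\ell}\|CA^j\|.
\]
Applying the same convolution bound to $(a^\top v_t)_t$, we obtain $\nu(\Psi)\le\|q\|_\infty(\sigma_v+\ell\max_{j<\ell}\|CA^j\|\sigma_w)$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} (Lower Bounds)}

The explosive part of the output reveals the parameter very accurately, but only along a few directions that depend on the inputs. The next lemma makes this precise.

\begin{lemma}
\label{lem:lower}
Let $u_t\in\R^{N}$ be independent and centered with identity covariance. Let $d\ge1$, $N\ge2d$ and $\mu\ge2$, and put $f_t=\sum_{0\le i\le t/d}\mu^iu_{t-id}$. Suppose that $u_t$ and $\vartheta^\top f_t+v_t$ are observed for $t<T$, with independent $\mathcal N(0,\sigma^2)$ noise $v_t$. For every estimator $\hat\vartheta$, there is $\vartheta$ with $\|\vartheta\|\le1$ such that $\|\hat\vartheta-\vartheta\|\gtrsim\min\{1,\sigma\mu\sqrt{N/T}\}$ with probability at least $1/2$.
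\end{lemma}
\begin{proof}
Set $u_t=0$ for $t\ge T$. For $0\le a<d$, let $g_a=\sum_{i\ge0}\mu^{-i}u_{a+id}$, and let $f'_t=\sum_{i\ge1}\mu^{-i}u_{t+id}$. Then
\[
f_t=\mu^{\lfloor t/d\rfloor}g_{t\bmod d}-f'_t,\qquad \E\sum_{t<T}\|f'_t\|^2\le\frac{4TN}{3\mu^2}.
\]
The orthogonal complement of $g_0,\dots,g_{d-1}$ has dimension at least $N/2$. With probability at least $0.9$, the quadratic form $\sum_tf_tf_t^\top$, restricted to this complement, has trace at most $40TN/(3\mu^2)$. On this event, fewer than $N/4$ eigenvalues of the restriction exceed $54T/\mu^2$. By the min--max principle, $\sum_tf_tf_t^\top$ then has $N'>N/4$ eigenvalues that are at most $54T/\mu^2$.

Draw $\vartheta\sim\mathcal N(0,\tau^2I)$ independently of the inputs and noise, with $\tau=\min\{(10N)^{-1/2},\sigma\mu T^{-1/2}\}$. Then $\|\vartheta\|\le1$ with probability at least $0.9$. The posterior of $\vartheta$ is Gaussian with covariance $(\tau^{-2}I+\sigma^{-2}\sum_tf_tf_t^\top)^{-1}$. On the event above, $N'$ eigenvalues of this matrix are at least $\tau^2/55$. Project onto the corresponding eigenvectors, and bound the probability of a ball by its volume times the maximal density. This shows that every ball of radius $\frac{\tau}{20}\sqrt{N'/55}$ has posterior probability at most $(\sqrt e/20)^{N'}\le0.1$.

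Hence, with probability at least $0.7$, both $\|\vartheta\|\le1$ and $\|\hat\vartheta-\vartheta\|\ge\frac{\tau}{40}\sqrt{N/55}$. By averaging over the prior, the second inequality holds with probability at least $0.7$ for some fixed $\vartheta$ in the unit ball.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In family (i), $R^2=I$. Thus $G_j=\rho^jR$ for even $j$, and $G_j=\rho^jI$ for odd $j$. Subtract from $y_t$ the noiseless output of the system with $\vartheta=0$, which is a known function of the inputs. The first coordinate that remains is the observation of Lemma~\ref{lem:lower}, formed from the last $N=m-1$ input coordinates, with $d=2$ and $\mu=\rho^2$. The other coordinates are independent noise.

In family (ii), $G_j=\mu^{j/n}\vartheta^\top$ if $n$ divides $j$, and $G_j=0$ otherwise. This is the model of Lemma~\ref{lem:lower} with $N=m$ and $d=n$. In both families, $\vartheta^\top$ is a submatrix of $G_0$, so an estimator of $G_0$ yields an estimator of $\vartheta$ with no larger error.
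\end{proof}

\end{document}
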